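# A Short Proof of FDR Control for Conformal Mirror Statistics, with a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Mirror Statistics (CMS) select the outputs of a foundation model that are likely to agree with a human reference. The paper introducing the method states that its false discovery rate (FDR) is asymptotically controlled whenever some fixed threshold has a small false discovery proportion (FDP). Taken literally, that statement is false: under all of its hypotheses, the FDP of the procedure can tend to one. We correct the hypothesis on the fixed threshold and give a short, self-contained proof of both original conclusions for the original algorithm. The proof treats the estimated null mean as a common translation of the scores. It needs no analysis of the dependence among mirror statistics, no external FDR theorem, and no relation between the calibration and test sample sizes. Examples show that none of our corrections to the threshold hypothesis can be omitted.

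## 1 INTRODUCTION

When expert labels are scarce, a user of a foundation model must decide which unlabeled outputs to trust. The paper *Conformal Mirror Statistics for Model Alignment*, cited below as [CMS], proposes the following rule. Predict an alignment score for each output, subtract the mean predicted score of the misaligned calibration units, and use the negative tail of the resulting statistics to estimate the number of errors in the positive tail.

Its main result, Theorem 3.6, asserts asymptotic FDR control. The argument there has three stages. It proves approximate symmetry of each null statistic. It then bounds the variance of the null tail counts, using the law of total variance and a polynomial growth condition on the calibration size. Finally, it invokes a proposition of Dai et al. (2023) to handle the data-dependent threshold.

There is a more direct route. The mirror statistics are dependent only because the same number has been subtracted from every score, and a bound that is uniform over all thresholds survives any translation, even a random one. We therefore control the empirical distribution *before* centering by the estimated mean. This takes one integral inequality and the variance of a Bernoulli variable.

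The printed theorem also needs a correction. It assumes that the true FDP is small at a fixed threshold, whereas the algorithm sees the estimated FDP. It also allows that threshold to select almost nothing. Each of these gaps produces a counterexample. **The theorem as printed therefore cannot be proved, and what we prove is its corrected form.**

### 1.1 MAIN RESULTS

- **A short proof.** The two null tail counts differ by $o_p(m)$ uniformly in the threshold, where $m$ is the test size (Proposition 3.4). FDR control follows by counting (Theorem 3.5). Appendices A and B contain the entire argument.

- **Fewer regularity conditions.** We do not use polynomial growth of the calibration size, continuity of the score densities, or independence between the calibration and test samples. Pairwise independence within each sample suffices.

- **A corrected threshold hypothesis.** The fixed threshold must select a positive fraction of the test set. It then suffices that its estimated FDP is at most the target level. We also give a version stated in terms of the true FDP. Proposition 4.1 refutes the printed statement and shows why each correction is needed.

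## 2 RELATED LITERATURE

**Conformal selection.** Jin & Candès (2023) select units with large unobserved outcomes using conformal $p$-values, and Gui et al. (2024) apply this approach to model alignment. The statistic studied here comes from [CMS]. So does its decomposition into a centered score and a common calibration error.

**Asymptotic FDR control.** Our threshold is the knockoff threshold of Barber & Candès (2015), without their $+1$ offset. Deriving FDR control from uniform convergence of empirical distributions is standard (Genovese & Wasserman, 2004; Storey et al., 2004). The closest arguments are those of Xing et al. (2023) and Dai et al. (2023), which work with weakly dependent mirror statistics. Fan et al. (2025, Theorem 1) give a short general deduction of FDR control, but take uniform convergence of the null counts and localization of the threshold as hypotheses. We prove the uniform convergence that we need. In place of the usual grid and union bound, we use the classical cubic inequality between the Kolmogorov and Cramér–von Mises distances, adapted to measures of unequal mass. The ingredients are classical, and the simplification comes from applying them before the random translation.

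**Failures of mirror thresholds.** The role of the $+1$ offset in small selections is well known (Barber & Candès, 2015; Rajchert & Keich, 2022), and our first counterexample uses this familiar mechanism. Zhang (2026) shows that dependence can defeat the threshold even with the offset. Our remaining counterexamples also survive the offset, but have independent units.

## 3 METHODOLOGY

### 3.1 PROBLEM SETTINGS AND PRELIMINARIES

We index the $n_{\mathrm{cal}}$ calibration units by $i$ and the $m$ test units by $j$. A unit $k$ of either kind has a true alignment score $A_k$ and a predicted score $\widehat A_k=g(X_k)$. As in the proofs of [CMS], the predictor $g$ is treated as fixed, which amounts to conditioning on its training data. A unit is *null* if $A_k\le c$ and *aligned* otherwise. Write $I_k=\mathbf 1\{A_k\le c\}$.

The conformal mirror statistics are

$$
M_j=\widehat A_j-\widehat\mu_c,\qquad
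\widehat\mu_c=\frac1N\sum_i I_i\widehat A_i,\qquad N=\sum_i I_i,
$$

with $\widehat\mu_c=0$ if $N=0$. For $t\ge0$, define the total and null tail counts

$$
R^\pm(t)=\#\{j:\pm M_j>t\},\qquad V^\pm(t)=\#\{j:I_j=1,\ \pm M_j>t\},
$$

and put

$$
\mathrm{FDP}(t)=\frac{V^+(t)}{R^+(t)\vee1},\qquad
\widehat{\mathrm{FDP}}(t)=\frac{R^-(t)}{R^+(t)\vee1}.
$$

At level $\alpha\in(0,1)$, the algorithm returns

$$
\widehat S=\{j:M_j>\tau_\alpha\},\qquad
\tau_\alpha=\inf\{t>0:\widehat{\mathrm{FDP}}(t)\le\alpha\}.
$$

The infimum agrees with the minimum in [CMS] whenever that minimum exists. Since $\widehat{\mathrm{FDP}}$ is right-continuous and eventually zero, we always have $\widehat{\mathrm{FDP}}(\tau_\alpha)\le\alpha$.

All limits are taken as $m,n_{\mathrm{cal}}\to\infty$, and the distributions may depend on the sample sizes. The desired conclusions are

$$
\mathrm{FDP}(\tau_\alpha)\le\alpha+o_p(1)
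\qquad\text{and}\qquad
\limsup\,\mathbb E[\mathrm{FDP}(\tau_\alpha)]\le\alpha. \tag{1}
$$

### 3.2 FDR CONTROL FOR CONFORMAL MIRROR STATISTICS

**Assumption 3.1** (Asymptotic symmetry). *Each unit is null with positive probability, and the null means have a common value $\mu_c=\mathbb E[\widehat A_k\mid I_k=1]$. With $Z_k=\widehat A_k-\mu_c$, there is a sequence $\eta\to0$ such that every test unit satisfies*

$$
\sup_{t\in\mathbb R}\big|\mathbb P(Z_j\ge t\mid I_j=1)-\mathbb P(Z_j\le-t\mid I_j=1)\big|\le\eta .
$$

**Assumption 3.2** (Sampling and regularity). *Within each sample, the pairs $(\widehat A_k,I_k)$ are pairwise independent. For constants $K$ and $\Lambda$, each calibration score satisfies $\mathbb E\widehat A_i^2\le K$ and each test score has a density bounded by $\Lambda$. Finally, $N/\sqrt{n_{\mathrm{cal}}}\to\infty$ in probability.*

*Remark 3.3* (On the original statement). These conditions follow from Assumptions 3.1 and 3.2 of [CMS] as they are used in its Appendix C. That appendix takes the units within each sample to be independent. It also uses $N\asymp n_{\mathrm{cal}}$, which is not among the displayed assumptions; we have made a weaker requirement explicit. Theorem 3.6 of [CMS] asserts (1) under two further hypotheses. One is $n_{\mathrm{cal}}\asymp m_0^\beta$ for some $\beta>0$, where $m_0=\sum_jI_j$. The other is

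$$
\mathbb P\big(\mathrm{FDP}(\tau)\le\alpha\big)\to1\quad\text{for some constant }\tau>0. \tag{2}
$$

We discard the first and correct the second.

The main estimate needs no hypothesis about a fixed threshold.

**Proposition 3.4** (Uniform symmetry of the null counts). *Under Assumptions 3.1 and 3.2,*

$$
B:=\frac1m\sup_{t\ge0}|V^+(t)-V^-(t)|\longrightarrow0\quad\text{in probability}.
$$

*If $n_{\mathrm{cal}}/N=O_p(1)$, then $B=O_p(m^{-1/3}+\eta+n_{\mathrm{cal}}^{-1/2})$.*

**Theorem 3.5** (FDR control). *Under Assumptions 3.1 and 3.2, for all $\varepsilon,\delta>0$,*

$$
\mathbb P\big(\mathrm{FDP}(\tau_\alpha)>\alpha+\varepsilon,\ |\widehat S|\ge\delta m\big)\to0. \tag{3}
$$

*Suppose further that there are constants $\tau,\delta>0$ such that*

$$
\mathbb P\big(R^+(\tau)\ge\delta m\big)\to1. \tag{4}
$$

*Then both conclusions in (1) hold under either of the following conditions.*

*(i) $\mathbb P(\widehat{\mathrm{FDP}}(\tau)\le\alpha)\to1$.*

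*(ii) For some constants $\kappa\ge1$ and $\alpha'<\alpha/\kappa$, we have $\mathbb P(\mathrm{FDP}(\tau)\le\alpha')\to1$ and*

$$
\sum_j\mathbb P(Z_j\le-t)\le\kappa\sum_j\mathbb P(Z_j\le-t,\ I_j=1)\qquad\text{for all }t>0. \tag{5}
$$

*Remark 3.6* (On recovering the printed statement). Condition (5) limits the share of aligned units in the negative tail. It holds if $\mathbb P(I_j=1)\ge1/\kappa$ and each score is stochastically larger when aligned than when null. Indeed, in that case

$$
\mathbb P(Z_j\le-t)\le\mathbb P(Z_j\le-t\mid I_j=1)\le\kappa\,\mathbb P(Z_j\le-t,\ I_j=1).
$$

Condition (4) is automatic for a fixed i.i.d. model with scores unbounded above, because $\widehat\mu_c\to\mu_c$ in probability. For such a model with this stochastic ordering, the printed theorem thus holds when (2) is assumed at every level.

*Remark 3.7* (On removing the threshold hypothesis). By (3), the only possible cause of failure is a nonempty selection containing a vanishing fraction of the test set. Fix any $\delta>0$, and return $\widehat S$ if $|\widehat S|\ge\delta m$ and the empty set otherwise. This rule satisfies both conclusions in (1) under Assumptions 3.1 and 3.2 alone.

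## 4 COUNTEREXAMPLES

The following models have i.i.d. units, bounded scores with continuous densities, and $n_{\mathrm{cal}}=m$. In each, $m_0\asymp m$ with probability tending to one.

**Proposition 4.1.** *For every $\alpha\in(0,1)$, there are models satisfying all hypotheses of Theorem 3.6 of [CMS], including (2), and our Assumptions 3.1 and 3.2, with each of the following behaviors.*

*(a) The distribution is fixed and exactly symmetric, and $\mathbb P(\mathrm{FDP}(\tau_\alpha)=1)\ge1/2$ for every $m\ge2$.*

*(b) Conditions (i) and (ii) of Theorem 3.5 hold, and $R^+(\tau)/m$ tends to zero as slowly as desired. Yet $\mathrm{FDP}(\tau_\alpha)\to1$ in probability.*

*(c) Condition (4) holds and $\mathrm{FDP}(\tau)\to0$ in probability. Yet $\mathrm{FDP}(\tau_\alpha)\to1$ in probability.*

*(d) Conditions (2) and (4) hold at the same $\tau$, and (5) holds for some $\kappa$. Yet $\mathrm{FDP}(\tau_\alpha)\to1$ in probability.*

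Part (a) already refutes the printed theorem. Part (b) shows that $\delta m$ in (4) cannot be replaced by any prescribed sequence of order $o(m)$. Parts (c) and (d) show that condition (ii) needs both the tail bound and a lowered level.

## 5 CONCLUSION

FDR control for CMS follows from a uniform bound on the null empirical distribution and consistency of one sample mean. The uniform bound holds at randomly translated thresholds, so the dependence created by calibration needs no separate analysis. The resulting guarantee covers selections containing a positive fraction of the test set, and under these assumptions it does not extend to smaller orders.

## REFERENCES

[CMS] *Conformal Mirror Statistics for Model Alignment: Uncertainty Quantification with FDR Control.* Manuscript.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43(5):2055–2085, 2015.

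C. Dai, B. Lin, X. Xing, and J. S. Liu. False discovery rate control via data splitting. *Journal of the American Statistical Association*, 2023. arXiv:2002.08542.

Y. Fan, L. Gao, J. Lv, and X. Xu. Asymptotic FDR control with model-X knockoffs: Is moments matching sufficient? arXiv:2502.05969, 2025.

C. Genovese and L. Wasserman. A stochastic process approach to false discovery control. *Annals of Statistics*, 32(3):1035–1061, 2004.

Y. Gui, Y. Jin, and Z. Ren. Conformal alignment: Knowing when to trust foundation models with guarantees. *NeurIPS*, 2024.

Y. Jin and E. J. Candès. Selection by prediction with conformal p-values. *Journal of Machine Learning Research*, 24, 2023.

A. Rajchert and U. Keich. Controlling the false discovery rate via competition: Is the +1 needed? arXiv:2204.13248, 2022.

J. D. Storey, J. E. Taylor, and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *Journal of the Royal Statistical Society, Series B*, 66(1):187–205, 2004.

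X. Xing, Z. Zhao, and J. S. Liu. Controlling false discovery rate using Gaussian mirrors. *Journal of the American Statistical Association*, 2023. arXiv:1911.09761.

X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

## A PROOF OF PROPOSITION 3.4

*Proof.* For $t\in[-\infty,\infty]$, set

$$
\widehat F(t)=\frac1m\sum_jI_j\mathbf 1\{Z_j\le t\},\qquad
F=\mathbb E\widehat F,\qquad D=\widehat F-F,\qquad W=\sup_t|D(t)|.
$$

By Assumption 3.2, $F$ is $\Lambda$-Lipschitz and $\mathbb E D(t)^2\le1/(4m)$ for every $t$.

**The test sample.** The function $t\mapsto D(t)^3+3\int_{-\infty}^tD^2\,dF$ vanishes at $-\infty$. It is constant between the jumps of $\widehat F$, where $dD=-dF$, and increases at each jump. It is therefore nondecreasing. With $J=\int_{\mathbb R}D^2\,dF$, this gives

$$
-3J\le D(t)^3\le D(\infty)^3+3J\qquad\text{for all }t.
$$

Since $|D|\le1$ and $F(\infty)\le1$, we obtain

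$$
\mathbb EW^3\le\mathbb ED(\infty)^2+3\int_{\mathbb R}\mathbb E[D^2]\,dF\le\frac1m. \tag{6}
$$

**The calibration sample.** Put $\Delta=\widehat\mu_c-\mu_c$, so that $M_j=Z_j-\Delta$. When $N>0$, we have $\Delta=N^{-1}\sum_iI_iZ_i$. The summands are pairwise independent, have mean zero, and satisfy

$$
\mathbb E[I_iZ_i^2]=\mathbb E[I_i\widehat A_i^2]-\mu_c^2\,\mathbb EI_i\le K.
$$

Their sum is thus $O_p(\sqrt{n_{\mathrm{cal}}})$. Hence $\Delta=O_p(1)\sqrt{n_{\mathrm{cal}}}/N=o_p(1)$.

**The translation.** Multiplying the inequality in Assumption 3.1 by $\mathbb P(I_j=1)$ and averaging over $j$ gives $|F(\infty)-F(u)-F(-u)|\le\eta$ for every $u$. As $F$ is continuous, $W$ also bounds the left limits of $|D|$. For every realization of the data and every $t\ge0$,

$$
\begin{aligned}
\frac{|V^+(t)-V^-(t)|}{m}
&=\big|\widehat F(\infty)-\widehat F(\Delta+t)-\widehat F((\Delta-t)-)\big|\\
&\le3W+\big|F(\infty)-F(\Delta+t)-F(\Delta-t)\big|\\
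&\le3W+\eta+\big|F(-\Delta-t)-F(\Delta-t)\big|\\
&\le3W+\eta+2\Lambda|\Delta|.
\end{aligned}
$$

Both assertions follow from the bounds on $W$ and $\Delta$. $\square$

## B PROOF OF THEOREM 3.5

*Proof.* At the threshold $\tau_\alpha$,

$$
V^+\le V^-+mB\le R^-+mB\le\alpha(R^+\vee1)+mB.
$$

The event in (3) therefore implies $B>\varepsilon\delta$, and Proposition 3.4 proves (3).

Under (4) and (i), with probability tending to one we have $\tau_\alpha\le\tau$, and so $|\widehat S|\ge R^+(\tau)\ge\delta m$. Now (3) gives the first conclusion in (1). The second follows because, for every $\varepsilon>0$,

$$
\mathbb E[\mathrm{FDP}(\tau_\alpha)]\le\alpha+\varepsilon+\mathbb P\big(\mathrm{FDP}(\tau_\alpha)>\alpha+\varepsilon\big).
$$

It remains to show that (4) and (ii) imply (i). Define $F_*$ and $W_*$ as in Appendix A, with every $I_j$ replaced by $1$. The proof of (6) used no symmetry, so $W_*=o_p(1)$. With probability tending to one, $\Delta<\tau$, and then (5) gives

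$$
\frac{R^-(\tau)}m\le F_*(\Delta-\tau)+W_*
\le\kappa F(\Delta-\tau)+W_*
\le\kappa\Big(\frac{V^+(\tau)}m+B+W\Big)+W_*.
$$

Dividing by $R^+(\tau)/m$ and using (4) yields $\widehat{\mathrm{FDP}}(\tau)\le\kappa\,\mathrm{FDP}(\tau)+o_p(1)$. Since $\kappa\alpha'<\alpha$, condition (i) holds. $\square$

## C PROOF OF PROPOSITION 4.1

*Proof.* Take $g(x)=x$ and $X=\theta+\xi$, where $\xi$ has density $(1-|x|)_+$ and is independent of $(\theta,A)$. Null units have $A=c$ and aligned units have $A=c+1$. Draw $m$ calibration units and $m$ test units independently. In each model below, the score is bounded by $13$ in absolute value and has a continuous density bounded by $1$. The null probability is at least $1/5$. The sampling, moment, smoothness and growth conditions therefore hold.

**Part (a).** Let every unit be null, with $\theta=0$. Symmetry is exact, and $|M_j|\le2$ gives $\mathrm{FDP}(2)=0$. The vector $(M_j)_j$ has the same law as its negative, and its absolute values are almost surely distinct. With probability $1/2$, the entry of largest absolute value is thus positive. On that event, $\widehat{\mathrm{FDP}}(t)=0$ for $t$ between the two largest absolute values. The selection is then nonempty and consists entirely of nulls.

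**Models for (b)–(d).** Choose $q=q_m\to0$ with $mq^2\to\infty$. Put $p=0$ in (c) and $p=\alpha/10$ in (d). For large $m$, use the following joint probabilities.

| Model | Status | $\theta=-8$ | $\theta=0$ | $\theta=4$ | $\theta=8$ | $\theta=12$ |
|---|---|---|---|---|---|---|
| (b) | null | $0$ | $1-q-q^2$ | $q$ | $0$ | $0$ |
| (b) | aligned | $0$ | $0$ | $0$ | $q^2$ | $0$ |
| (c), (d) | null | $p$ | $1/5-2p-q$ | $0$ | $p$ | $q$ |
| (c), (d) | aligned | $3/5$ | $0$ | $1/5$ | $0$ | $0$ |

Moving the null mass $q$ to $\theta=0$ makes the null law symmetric. That law is therefore within $O(q)$ in total variation of a symmetric law with density at most $1$, and $\mu_c=O(q)$. Assumption 3.1 follows with $\eta=O(q)$.

By Appendix A, $\widehat\mu_c\to0$ in probability. We may thus work on the event $|\widehat\mu_c|<1$, on which $|M_j-\theta_j|<2$ for all $j$. Let $C_a=\#\{j:\theta_j=a\}$. By Chebyshev's inequality, each $C_a$ with positive expectation equals $(1+o_p(1))\,\mathbb EC_a$.

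**Part (b).** Take $\tau=6$. Then $\mathrm{FDP}(6)=\widehat{\mathrm{FDP}}(6)=0$ and $R^+(6)/m=(1+o_p(1))q^2$, which can tend to zero arbitrarily slowly. Aligned units have $Z_j>0$, so (5) holds with $\kappa=1$. However, $R^-(2)=0$ forces $\tau_\alpha\le2$. Since there are only $C_8$ aligned test units,

$$
\mathrm{FDP}(\tau_\alpha)\ge\frac{C_4}{C_4+C_8}\longrightarrow1\quad\text{in probability}.
$$

**Parts (c) and (d).** Take $\tau=2$. In probability,

$$
\frac{R^+(2)}m\to\frac15+p,\qquad \mathrm{FDP}(2)\to\frac{p}{1/5+p}\le\frac\alpha2.
$$

The last limit is zero in (c). In (d), condition (5) holds for large $m$ with $\kappa=1+3/(5p)$, because aligned units with negative $Z_j$ occur only at $\theta=-8$.

With probability tending to one, $C_{-8}>m/2$ and $C_{12}>0$. Then $\widehat{\mathrm{FDP}}(t)\ge1$ for $0<t\le6$, while $\widehat{\mathrm{FDP}}(10)=0$. Hence $6\le\tau_\alpha\le10$. The selection contains every unit with $\theta=12$ and only units with $\theta\in\{8,12\}$. All of these are null, so $\mathrm{FDP}(\tau_\alpha)=1$.

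Finally, $R^+(2)$ in (b) and $R^+(10)$ in (c) and (d) tend to infinity in probability. These three failures therefore persist if $1$ is added to the numerator of $\widehat{\mathrm{FDP}}$. $\square$
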